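\documentclass[11pt]{article}

\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\newcommand\TV{\mathrm{TV}^{(1)}}
\newcommand\ER{\mathrm{ExcessRisk}}
\newcommand\one{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Proof of Generalization by Flatness for Logistic Loss\\ in Univariate Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
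We revisit the generalization of flat two-layer univariate ReLU networks under logistic loss. Qiao and Wang proved that a bounded flat network which generalizes weakly, and fits the labels as well as the ground truth, has excess risk of order $n^{-2/5}$ on intervals surrounded by uncertain data. Their proof combines an analysis of the full Hessian with the metric entropy of Besov balls. We give a short, self-contained proof of their theorem with explicit constants. It tests the Hessian in two directions for each orientation of the neurons, and then interpolates the network on one fixed grid. The only concentration result used is Hoeffding's inequality, and no smoothness of the ground truth is needed. When the ground truth is as smooth as the original theorem assumes, the same grid also gives the rate $(\log n/n)^{4/5}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Gradient descent with step size $\eta$ is linearly stable at a minimum only if the Hessian of the training loss has no eigenvalue above $2/\eta$ \citep{wu2018}, and training is often observed to settle near this threshold \citep{cohen2021}. For univariate two-layer ReLU networks under square loss, such flatness limits the total variation of the slope of the network \citep{mulayoff2021}, and this prevents overfitting \citep{qiao2024}.

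Logistic loss behaves differently, since its curvature vanishes at confident predictions. \citet{qw2025} showed that a flat network can then memorize arbitrary labels. Their main result (Theorem 3.7 there) is that flatness still yields an excess risk bound on any interval with enough uncertain data on both sides. Its proof occupies their Appendices C, F, G and H, and also uses entropy lemmas from Appendices B and E that rest on an external theorem about Besov spaces.

\noindent\textbf{Our contributions.} We show that little of this machinery is necessary.
\begin{enumerate}[leftmargin=*]
\item We derive the theorem of Qiao and Wang from three elementary lemmas, retaining its dependence on every parameter (Theorem \ref{thm:main}). Our version has explicit constants and a simpler weight function, and it drops the bounded variation hypothesis on the ground truth.
\item As a by-product, we show that under the original hypotheses the exponent $2/5$ improves to $4/5$, up to a logarithm, when the other parameters are fixed (Proposition \ref{prop:fast}). The proof of the main theorem does not use this result.
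\end{enumerate}

\noindent\textbf{Technical Novelty.} The main saving is in the statistical step. The original proof covers a ball of functions in the supremum norm. We use instead that the generalization gap of logistic loss is \emph{linear} in the predictor. After interpolation on $2m$ fixed points, the gap is a linear function on a cube, so it suffices to control the $4^m$ vertices. No covering number is computed or cited.

The second saving is in the Hessian step. The original proof splits the Hessian into a Gauss--Newton matrix and a residual, and estimates both. We move one layer at a time, so there is no residual. We also keep the curvature of the loss inside the empirical average, rather than conditioning on an uncertain set. As a result, the comparison with the ground truth involves one sum and one of its two set approximations, where the original involves a product of conditional quantities and both approximations.

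\subsection{Disclaimers and Limitations}
The theorem and its formulation through uncertain regions are due to Qiao and Wang. As in their work, the risk is evaluated at the observed features, and nothing is claimed about whether gradient descent finds a network meeting the hypotheses. We bypass their intermediate weighted inequalities (their Theorems 3.5 and 3.6). Their counterexample and weight decay bound (their Theorems 3.1 and 3.2) are separate results, which we do not revisit.

\subsection{Related Work}

\noindent\textbf{Flatness and regularity.} The closest work is \citet{qw2025}, and we know of no other proof of their theorem. Our Lemma \ref{lem:weak} is a one-sided version of the counting and trimming argument in their Lemmas G.2 and G.4. The idea of bounding slope changes by multiplying the contributions of the two layers to the Hessian comes from \citet{mulayoff2021}. It was extended to noisy labels by \citet{qiao2024}, and has since been used for multivariate and convolutional networks \citep{liang2025,liang2026}. These extensions concern square loss and retain the residual term. \citet{vardhan2026} study a different notion of flatness, the trace of the Hessian at interpolating solutions. That the residual vanishes within a single layer of a ReLU network is known from second-order optimization \citep{botev2017}.

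\noindent\textbf{Estimation under total variation constraints.} Linearity of logistic loss in the label is standard; see \citet{patrini2016} for its use in generalization bounds. Piecewise polynomial approximation is the classical source of entropy estimates \citep{birman1967}, and we apply its simplest form directly to the noise. The rate $n^{-4/5}$ for squared error is known for locally adaptive splines \citep{mammen1997} and, up to logarithms, for flat networks \citep{qiao2024}. The proof of Proposition \ref{prop:fast} adapts the projection argument of \citet{dalalyan2017} and \citet{ortelli2021}.

\section{Problem Setup}\label{sec:setup}

We work in the model of \citet{qw2025}, with lighter notation. Features are always counted with multiplicity.

\noindent\textbf{Data and loss.} The dataset $\cD$ has i.i.d.\ features $x_1,\dots,x_n\in[-x_{\max},x_{\max}]$, where $x_{\max}\ge1$ as in their convention. We write $\E_n$ and $\P_n$ for averages over a uniformly chosen feature $X$. Given the features, the labels $y_i\in\{-1,1\}$ are independent with $\P(y_i=1)=\sigma(f_0(x_i))$, where $\sigma(t)=1/(1+e^{-t})$. The loss of predicting $t$ at $x_i$ and its mean are
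\[
\ell_i(t)=\log(1+e^{-y_it})=\log(1+e^t)-\one\{y_i=1\}\,t,
\qquad
\bar\ell_i(t)=\log(1+e^t)-\sigma(f_0(x_i))\,t .
\]
Both are $1$-Lipschitz, and both have second derivative $\Gamma:=\sigma'$. The function $\Gamma$ is positive, even, and decreasing on $[0,\infty)$.

\noindent\textbf{Networks and flatness.} With $\phi(t)=\max\{t,0\}$, a network of any width $k$ and its training loss are
\[
f_\theta(x)=b_0+\sum_{j=1}^k a_j\phi(w_jx+b_j),\qquad \cL(\theta)=\frac1n\sum_{i=1}^n\ell_i(f_\theta(x_i)).
\]
The set $\cF(\eta,\cD)$ of \emph{flat} networks consists of those $f_\theta$ for which $\cL$ is twice differentiable at $\theta$ and $\lambda_{\max}(\nabla^2\cL(\theta))\le2/\eta$. For a continuous $f$ and an interval $\cI$, let $\TV_{\cI}(f)$ be the mass of the measure $|f''|$ on the interior of $\cI$. The norm $\|\cdot\|_\infty$ is taken over $[-x_{\max},x_{\max}]$.

\noindent\textbf{Excess risk.} Throughout, $\cI\subset[-x_{\max},x_{\max}]$ is an interval with endpoints $x_-<x_+$ that contains $n_{\cI}\ge1$ features. Define
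\[
\ER_{\cI}(f)=\frac1{n_{\cI}}\sum_{x_i\in\cI}\big[\bar\ell_i(f(x_i))-\bar\ell_i(f_0(x_i))\big],
\]
and omit the subscript when $\cI$ is the whole domain. Call $f$ \emph{optimized} over $\cI$ if $\sum_{x_i\in\cI}\ell_i(f(x_i))\le\sum_{x_i\in\cI}\ell_i(f_0(x_i))$. Put $\xi_i=\one\{y_i=1\}-\sigma(f_0(x_i))$. Since $\bar\ell_i(t)-\ell_i(t)=\xi_it$, every optimized $f$ satisfies
\begin{equation}\label{eq:basic}
\ER_{\cI}(f)\le\frac1{n_{\cI}}\sum_{x_i\in\cI}\xi_i\,(f-f_0)(x_i).
\end{equation}
Given the features, the $\xi_i$ are independent and centered, and each lies in an interval of length one. The inequality of \citet{hoeffding1963} therefore gives, for every fixed vector $e$ and every $t>0$,
\begin{equation}\label{eq:hoeffding}
\P\Big(\sum_i\xi_ie_i>t\|e\|_2\Big)\le \exp(-2t^2).
\end{equation}

\noindent\textbf{Uncertain regions.} Qiao and Wang rule out confident memorization by the following assumption, in which they take $\epsilon=\epsilon(n)\to0$.

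\begin{assumption}[Weak generalization]\label{ass:weak}
The network $f$ satisfies $\ER(f)\le\epsilon$.
\end{assumption}

Fix $\gamma>\zeta>0$ and a positive $p\ge2\epsilon/(\Gamma(\gamma)\zeta^2)$. This allows their value $p(n)=4\epsilon/(\Gamma(\gamma+\zeta)\zeta^2)$, which comes from the proof of their Lemma G.2. The uncertain region of $f_0$ and its trimmed version are
\[
S=\{x:|f_0(x)|\le\gamma-\zeta\},\qquad S^p=\{x\in S:\alpha_+(x)\ge p,\ \alpha_-(x)\ge p\},
\]
where $\alpha_\pm(x)=\P_n(X\in S,\ \pm(X-x)>0)$. Our weight function is
\[
h(x)=\Gamma(\gamma)\min_\pm h_\pm(x),\qquad h_\pm(x)=\E_n\big[\phi(\pm(X-x))\,\one\{X\in S^p\}\big].
\]

\noindent\textbf{The original weight function.} Define $S'$ and $\alpha'_\pm$ as above, with $\gamma+\zeta$ in place of $\gamma-\zeta$. The weight in Theorem 3.7 of \citet{qw2025} is
\[
\widetilde h(x)=\Gamma(\gamma)\,\big(\P_n(S)-p\big)\min_\pm\left\{\left(\frac{\alpha_\pm(x)-p}{\P_n(S')+p}\right)^2\frac{h_\pm(x)}{\alpha'_\pm(x)+p}\right\}.
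\]
Because $S\subset S'$, we have $|\P_n(S)-p|\le\P_n(S')+p$ and $|\alpha_\pm-p|\le\alpha'_\pm+p\le\P_n(S')+p$. Hence
\begin{equation}\label{eq:compare}
\widetilde h\le h.
\end{equation}

\section{Main Results}

Section \ref{sec:theorem} states the theorem, and Section \ref{sec:outline} states the three lemmas behind it. Section \ref{sec:extra} records two further consequences of the method.

\subsection{Generalization by Flatness within Uncertain Regions}\label{sec:theorem}

\begin{theorem}\label{thm:main}
Let $B,c>0$ and $\delta\in(0,1)$, and suppose $\|f_0\|_\infty\le B$. Let $\cI$ be an interval such that, with probability at least $1-\delta/2$, we have $h\ge c$ on $\cI$. Then with probability at least $1-\delta$, every $f\in\cF(\eta,\cD)$ that satisfies Assumption \ref{ass:weak}, has $\|f\|_\infty\le B$ and is optimized over $\cI$ obeys
\begin{equation}\label{eq:explicit}
\ER_{\cI}(f)\le5\left(\frac{B^4|\cI|}{c\,\eta\,n_{\cI}^2}\right)^{1/5}+2B\sqrt{\frac{1+\log(2/\delta)}{n_{\cI}}}.
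\end{equation}
If $\delta\le1/2$, then on the same event
\begin{equation}\label{eq:original}
\ER_{\cI}(f)\le\big(4+7c^{-1/5}\big)\left[\frac{(B+1)^4\left(\frac{x_{\max}}{\eta}+x_{\max}^2(1+B)\right)\log(1/\delta)^2}{n_{\cI}^2}\right]^{1/5}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. Theorem 3.7 of \citet{qw2025} asserts \eqref{eq:original} with an unspecified constant depending on $1/c$ and $1/|\cI|$. It uses Assumption \ref{ass:weak} through $p(n)$, and it assumes $\widetilde h\ge c$, which implies $h\ge c$ by \eqref{eq:compare}. It also requires $\int|f_0''|\le(1/\eta+x_{\max}(1+B))/c$, which we do not. Theorem \ref{thm:main} therefore contains it. The condition $\delta\le1/2$ serves only to absorb additive constants into $\log(1/\delta)$, as their proof also does.

\subsection{Outline of Technical Results}\label{sec:outline}

\subsubsection{Flatness Bounds the Total Variation}

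A neuron with its knot in $\cI$ is active on all the data on one side of $\cI$. Curvature of the loss on the two sides therefore controls all such neurons together.

\begin{lemma}\label{lem:flat}
Let $f\in\cF(\eta,\cD)$. If $\E_n\big[\Gamma(f(X))\,\phi(\pm(X-x_\pm))\big]\ge c>0$ for both signs, then $\TV_{\cI}(f)\le4/(c\eta)$.
\end{lemma}

\subsubsection{Weak Generalization Supplies the Curvature}

A predictor with small excess risk is confident at few points of $S$. Trimming $S$ compensates for these points, wherever they lie.

\begin{lemma}\label{lem:weak}
If $f$ satisfies Assumption \ref{ass:weak}, then $\E_n\big[\Gamma(f(X))\,\phi(\pm(X-x))\big]\ge h(x)$ for every $x$ and both signs.
\end{lemma}

\subsubsection{A Fixed Grid Controls the Noise}

It remains to bound the right side of \eqref{eq:basic} uniformly over functions of bounded variation.

\begin{lemma}\label{lem:noise}
Fix the features, $V>0$, $\delta\in(0,1)$ and an integer $m\ge1$, and suppose $\|f_0\|_\infty\le B$. With probability at least $1-\delta$, every continuous $f$ with $\|f\|_\infty\le B$ and $\TV_{\cI}(f)\le V$ satisfies
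\[
\frac1{n_{\cI}}\sum_{x_i\in\cI}\xi_i\,(f-f_0)(x_i)\le\frac{|\cI|V}{m^2}+2B\sqrt{\frac{m+\log(1/\delta)}{n_{\cI}}}.
\]
\end{lemma}

The first two lemmas allow $V=4/(c\eta)$, and the theorem follows by choosing $m$ to balance the two terms.

\subsection{Two Further Consequences}\label{sec:extra}

\noindent\textbf{The role of weak generalization.} The bound $\|f\|_\infty\le B$ already gives $\Gamma(f(X))\ge\Gamma(B)$, which can replace Lemma \ref{lem:weak}. Theorem \ref{thm:main} thus remains true \emph{without} Assumption \ref{ass:weak} if $h(x)$ is replaced by $\Gamma(B)\min_\pm\E_n[\phi(\pm(X-x))]$. The assumption serves to put $\Gamma(\gamma)$ in place of $\Gamma(B)$ in the constant, and has no effect on the exponent of $n_{\cI}$.

\noindent\textbf{A faster rate.} If we restore the smoothness hypothesis on $f_0$, the grid gives more.

\begin{proposition}\label{prop:fast}
In the setting of Theorem \ref{thm:main}, suppose also that $f_0$ is continuous with $\TV_{\cI}(f_0)\le C_0$. Put $K=|\cI|\,(C_0+4/(c\eta))$ and $\Lambda=\log(8n_{\cI}/\delta)$. With probability at least $1-\delta$, every $f$ as in that theorem satisfies
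\[
\ER_{\cI}(f)\le\frac{4K^{2/5}}{\Gamma(B)^{3/5}}\left(\frac{\Lambda}{n_{\cI}}\right)^{4/5}+\frac{2\Lambda}{\Gamma(B)\,n_{\cI}}.
\]
\end{proposition}

The proof is in Appendix \ref{app:fast}. Qiao and Wang describe $n_{\cI}^{-2/5}$ as the minimax rate. The proposition shows that this rate can be improved for the excess logistic risk when $B$, $c$, $\eta$ and $x_{\max}$ are fixed. Its constant is exponential in $B$, however, so it does not subsume Theorem \ref{thm:main}.

\section{Conclusion}

The excess risk bound for flat networks under logistic loss follows from two linearity properties. The network is piecewise linear in each layer, so flatness bounds the weights directly. The generalization gap is linear in the predictor, so finitely many broken lines control it. The first property holds in every input dimension, and it may also shorten the multivariate analyses. The grid argument relies on the ordering of the real line.

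\begin{thebibliography}{99}

\bibitem[Birman and Solomjak(1967)]{birman1967}
M.~S. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2(3):295--317, 1967.

\bibitem[Botev et~al.(2017)]{botev2017}
A.~Botev, H.~Ritter, and D.~Barber. Practical Gauss--Newton optimisation for deep learning. In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Cohen et~al.(2021)]{cohen2021}
J.~Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Dalalyan et~al.(2017)]{dalalyan2017}
A.~S. Dalalyan, M.~Hebiri, and J.~Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 23(1):552--581, 2017.

\bibitem[Hoeffding(1963)]{hoeffding1963}
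W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Liang et~al.(2025)]{liang2025}
T.~Liang, D.~Qiao, Y.-X. Wang, and R.~Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. arXiv:2506.20779, 2025.

\bibitem[Liang et~al.(2026)]{liang2026}
T.~Liang, E.~Singh, R.~Parhi, A.~Cloninger, and Y.-X. Wang. Does sparse connectivity improve generalization? Convolutional networks below the edge of stability. arXiv:2603.04807, 2026.

\bibitem[Mammen and van~de Geer(1997)]{mammen1997}
E.~Mammen and S.~van~de Geer. Locally adaptive regression splines. \emph{Annals of Statistics}, 25(1):387--413, 1997.

\bibitem[Mulayoff et~al.(2021)]{mulayoff2021}
R.~Mulayoff, T.~Michaeli, and D.~Soudry. The implicit bias of minima stability: A view from function space. In \emph{Advances in Neural Information Processing Systems}, 34, 2021.

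\bibitem[Ortelli and van~de Geer(2021)]{ortelli2021}
F.~Ortelli and S.~van~de Geer. Prediction bounds for higher order total variation regularized least squares. \emph{Annals of Statistics}, 49(5), 2021. arXiv:1904.10871.

\bibitem[Patrini et~al.(2016)]{patrini2016}
G.~Patrini, F.~Nielsen, R.~Nock, and M.~Carioni. Loss factorization, weakly supervised learning and label noise robustness. In \emph{International Conference on Machine Learning}, 2016.

\bibitem[Qiao and Wang(2025)]{qw2025}
D.~Qiao and Y.-X. Wang. Does flatness imply generalization for logistic loss in univariate two-layer ReLU network? arXiv:2512.01473, 2025.

\bibitem[Qiao et~al.(2024)]{qiao2024}
D.~Qiao, K.~Zhang, E.~Singh, D.~Soudry, and Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. In \emph{Advances in Neural Information Processing Systems}, 37, 2024.

\bibitem[Vardhan et~al.(2026)]{vardhan2026}
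H.~Vardhan, H.~Taheri, and A.~Mazumdar. Flatness and generalization: Learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.

\bibitem[Wu et~al.(2018)]{wu2018}
L.~Wu, C.~Ma, and W.~E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. In \emph{Advances in Neural Information Processing Systems}, 31, 2018.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We prove the three lemmas in order and then combine them. Write $N=n_{\cI}$.

\subsection{Proof of Lemma \ref{lem:flat}}

Let $f=f_\theta$ and $D=\Gamma(f(X))$. If a direction $v$ changes only one layer, then $f_{\theta+tv}(x_i)$ is piecewise linear in $t$. For small $t\ge0$ it therefore equals $f(x_i)+t\,u(x_i)$ for some $u$. Comparing second-order Taylor expansions of $\cL(\theta+tv)$ as $t\downarrow0$ gives
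\begin{equation}\label{eq:test}
\E_n\big[D\,u(X)^2\big]=v^\top\nabla^2\cL(\theta)\,v\le\frac2\eta\|v\|_2^2 .
\end{equation}
Let $J$ be the set of neurons with $w_j>0$ whose knot $\tau_j=-b_j/w_j$ lies in $\cI$. We use two directions.
\begin{itemize}[leftmargin=*]
\item Add $ta_j$ to $b_j$ for $j\in J$. Then $\|v\|_2=\|a_J\|_2$, and $u(x)=\|a_J\|_2^2$ for $x>x_+$.
\item Add $tw_j$ to $a_j$ for $j\in J$. Then $\|v\|_2=\|w_J\|_2$, and $u(x)=\sum_{j\in J}w_j^2\phi(x-\tau_j)\ge\|w_J\|_2^2\,\phi(x-x_+)$.
\end{itemize}
For these directions, \eqref{eq:test} yields
\[
\|a_J\|_2^2\,\E_n\big[D\,\one\{X>x_+\}\big]\le\frac2\eta,
\qquad
\|w_J\|_2^2\,\E_n\big[D\,\phi(X-x_+)^2\big]\le\frac2\eta .
\]
By Cauchy--Schwarz, the product of the two expectations is at least $\big(\E_n[D\,\phi(X-x_+)]\big)^2\ge c^2$. Hence
\[
\sum_{j\in J}|a_jw_j|\le\|a_J\|_2\|w_J\|_2\le\frac2{c\eta}.
\]
Reflecting the $x$-axis gives the same bound for the neurons with $w_j<0$ and knot in $\cI$. A neuron with $w_j=0$ is constant, and any other changes the slope of $f$ only at its knot, by $\pm a_jw_j$. Thus $\TV_{\cI}(f)\le4/(c\eta)$. \qed

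\subsection{Proof of Lemma \ref{lem:weak}}

Since $\bar\ell_i'(f_0(x_i))=0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\bar\ell_i(f(x_i))-\bar\ell_i(f_0(x_i))=\int_{f_0(x_i)}^{f(x_i)}(f(x_i)-t)\,\Gamma(t)\,dt\ge0 .
\end{equation}
Call a feature $x_i\in S$ \emph{bad} if $|f(x_i)|>\gamma$, and \emph{good} otherwise. At a bad feature, the range of integration contains $[\gamma-\zeta,\gamma]$ or its mirror image, so \eqref{eq:taylor} is at least $\Gamma(\gamma)\zeta^2/2$. By Assumption \ref{ass:weak}, there are at most $2n\epsilon/(\Gamma(\gamma)\zeta^2)\le np$ bad features.

If $S^p$ contains no feature, then $h=0$ and we are done. Otherwise, at least $np$ features of $S$ lie strictly to the right of the largest feature in $S^p$. If $\beta$ features in $S^p$ are bad, then at most $np-\beta$ of those on the right are bad, so at least $\beta$ of them are good. We may therefore replace each bad feature in $S^p$ by a distinct good feature outside $S^p$ and to its right. Since $\phi(\cdot-x)$ is nonnegative and nondecreasing, this shows that
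\[
h_+(x)\le\E_n\big[\phi(X-x)\,\one\{X\text{ is good}\}\big].
\]
At good features $\Gamma(f(X))\ge\Gamma(\gamma)$, which proves the claim for the sign $+$. The other sign is symmetric. \qed

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

Form a grid from the $m+1$ equally spaced points from $x_-$ to $x_+$, together with the features of ranks $\lceil jN/m\rceil$, $1\le j<m$, among those in $\cI$. The grid has at most $2m$ points and does not depend on the labels. Each open cell $C$ between consecutive grid points has length at most $|\cI|/m$ and contains at most $N/m$ features.

Let $\hat f$ be the piecewise linear interpolant of $f$ on the grid. On a cell $C$, the slope of $\hat f$ is the average of $f'$, so $|f'-\hat f'|\le\TV_C(f)$ almost everywhere on $C$. As $f=\hat f$ at the grid points,
\begin{equation}\label{eq:interp}
|f-\hat f|\le\frac{|\cI|}{m}\,\TV_C(f)\quad\text{on }C.
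\end{equation}
Summing over the cells and using $|\xi_i|\le1$, we get
\[
\sum_{x_i\in\cI}\xi_i\,(f-\hat f)(x_i)\le\frac Nm\cdot\frac{|\cI|}m\sum_C\TV_C(f)\le\frac{N|\cI|V}{m^2}.
\]
The remaining sum $\sum_{x_i\in\cI}\xi_i(\hat f-f_0)(x_i)$ is an affine function of the grid values of $\hat f$, which lie in $[-B,B]$. It is therefore largest at one of the at most $4^m$ interpolants $s$ whose grid values are all $\pm B$. Each of these satisfies $|s-f_0|\le2B$ on $\cI$. By \eqref{eq:hoeffding} and a union bound,
\[
\max_s\sum_{x_i\in\cI}\xi_i\,(s-f_0)(x_i)\le2B\sqrt{N\,(m+\log(1/\delta))}
\]
except with probability at most $4^m\exp(-2m)\,\delta^2\le\delta$. Add the last two displays and divide by $N$. \qed

\subsection{Putting Everything Together}

Condition on features for which $h\ge c$ on $\cI$. Since $h$ is continuous, $h(x_\pm)\ge c$. By Lemmas \ref{lem:weak} and \ref{lem:flat}, every $f$ in the theorem has $\TV_{\cI}(f)\le V:=4/(c\eta)$. Put $\mu=(|\cI|V/(2B))^{2/5}N^{1/5}$, so that
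\[
\frac{|\cI|V}{\mu^2}=2B\sqrt{\frac\mu N}=\left(\frac{64B^4|\cI|}{c\,\eta\,N^2}\right)^{1/5}.
\]
Apply \eqref{eq:basic} and Lemma \ref{lem:noise} with $m=\lceil\mu\rceil$ and failure probability $\delta/2$. Since $\mu\le m\le\mu+1$ and $2\cdot64^{1/5}<5$, we obtain \eqref{eq:explicit}. The total failure probability is at most $\delta$.

Now let $\delta\le1/2$, let $Q$ be the fifth root appearing in \eqref{eq:original}, and put $\rho=\log(1/\delta)/N$. Then $Q\ge B\rho^{2/5}$, because $x_{\max}\ge1$. If $\rho>1$, the Lipschitz property gives $\ER_{\cI}(f)\le2B\le2Q$. If $\rho\le1$, the second term of \eqref{eq:explicit} is at most $4B\sqrt\rho\le4Q$, because $1+\log(2/\delta)\le4\log(1/\delta)$. The first term is at most $7c^{-1/5}Q$, because $|\cI|\le2x_{\max}$ and $5\,(2/(\log2)^2)^{1/5}<7$. This proves \eqref{eq:original}. \qed

\section{Proof of Proposition \ref{prop:fast}}\label{app:fast}

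Condition on the features as above, and put $g=f-f_0$, so that $\TV_{\cI}(g)\le K/|\cI|$. Identify each function with its vector of values at the $N$ features in $\cI$. Take the grid of Appendix \ref{app:noise} with
\[
m=\big\lceil(\Gamma(B)^2K^2N/\Lambda)^{1/5}\big\rceil .
\]
Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the space of interpolants on this grid. Its rank is at most $\min\{2m,N\}$.

For $\tau\in[x_-,x_+]$ put $q_\tau=(\mathrm{Id}-\Pi)\,\phi(\cdot-\tau)$. By \eqref{eq:interp}, the function $\phi(\cdot-\tau)$ differs from its interpolant in at most one cell, and there by at most $|\cI|/m$. Hence $\|q_\tau\|_2\le|\cI|\sqrt{N/m^3}$. On $\cI$, the function $g$ is an affine function plus $\int_{(x_-,x_+)}\phi(\cdot-\tau)\,g''(d\tau)$, so
\[
\langle\xi,g\rangle\le\|\Pi\xi\|_2\|g\|_2+\TV_{\cI}(g)\max_\tau|\langle\xi,q_\tau\rangle| .
\]
The map $\tau\mapsto\langle\xi,q_\tau\rangle$ is continuous and piecewise linear, has breakpoints only at features, and vanishes at $x_\pm$. The maximum is therefore attained at a feature.

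Apply \eqref{eq:hoeffding} with $t=\sqrt{\Lambda/2}$, and with both signs, to the $N$ vectors $q_{x_i}$ and to an orthonormal basis of the range of $\Pi$. All these bounds hold except with probability at most $4N\exp(-\Lambda)=\delta/2$. When they hold, \eqref{eq:basic} gives
\[
N\,\ER_{\cI}(f)\le\sqrt{m\Lambda}\,\|g\|_2+K\sqrt{\frac{N\Lambda}{m^3}}
\le\frac{\Gamma(B)}4\|g\|_2^2+\frac{m\Lambda}{\Gamma(B)}+K\sqrt{\frac{N\Lambda}{m^3}} .
\]
Since $|f|,|f_0|\le B$, formula \eqref{eq:taylor} gives $\Gamma(B)\|g\|_2^2/2\le N\,\ER_{\cI}(f)$. Absorbing the quadratic term on the left, we obtain
\[
\ER_{\cI}(f)\le\frac{2m\Lambda}{\Gamma(B)N}+2K\sqrt{\frac{\Lambda}{Nm^3}} .
\]
Substituting the value of $m$ gives the stated bound. \qed

\end{document}
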